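# How Many Blahut-Arimoto Iterations Does Satisficing Thompson Sampling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Satisficing Thompson sampling (STS) addresses large, time-sensitive optimization problems by learning a near-optimal point that takes little information to describe. Its regret bounds assume that a rate-distortion problem is solved exactly in every round. The algorithm itself runs only $K$ Blahut-Arimoto iterations, restarted from the uniform distribution. In this work, we determine the cost of this truncation. Consider $T$ rounds, information ratio $\Gamma$, and a number $N$ of candidate points that is at least a fixed polynomial in $T$. For $T\ge200\Gamma\log N$, the worst-case Bayesian regret is of order $\min\{T,\,T\sqrt{\Gamma\log N/K}\}$ when $2\le K\le T$, and of order $\sqrt{\Gamma T\log N}$ when $K=1$ or $K\ge T$. Thus a second iteration can turn square-root regret into linear regret, and $\Omega(T)$ iterations per round are needed to undo the damage. We also give two one-line remedies, for both synchronous and asynchronous optimization. A warm start essentially recovers the rate-distortion regret bound with one iteration per round. A tempered update does so without memory, using $O(\log N\log(T\log N))$ iterations.

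## 1. Introduction

Many design problems, such as choosing a charging protocol for a battery, have far more candidate solutions than can ever be tested. Bayesian optimization selects experiments using a posterior distribution over the unknown objective. When the budget is too small to locate the optimum, it can pay to pursue a slightly worse point that is much easier to identify.

Russo and Van Roy [2] bound the regret of Thompson sampling through the information ratio, and extend the analysis to satisficing targets in [3]. Arumugam and Van Roy [4] let the agent compute its own target by minimizing a rate-distortion loss with the Blahut-Arimoto (BA) algorithm [6, 7]. Song and Jiang [1] carry this method to parallel Bayesian optimization and derive regret bounds for synchronous and asynchronous workers.

These guarantees concern the exact minimizer of the loss. In contrast, the pseudocode in [1, 8] resets the target to the uniform distribution in every round and performs $K$ iterations, and the experiments in [1, 4] use at most $K=100$. Arumugam and Van Roy [5] study how many posterior samples are needed to estimate the rate-distortion function. To our knowledge, the effect of $K$ on regret has not been studied. The nearest results concern approximate posteriors. Phan et al. [10] show that a constant inference error can cause linear regret, and Mazumdar et al. [11] control such errors with warm-started Langevin chains.

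In this work, we keep the posterior exact and ask how large $K$ must be. The optimization error after $K$ iterations is at most $\log N/K$. We show that a restarted solver can pay this error again in every round, because it abandons each target just after learning something about it.

Our contributions are the following.

(i) For the existing algorithm, we determine the worst-case sequential regret for every $K$, up to absolute constants. The lower bound holds even if the information ratio is bounded for all targets and all histories. A second lower bound covers any number of workers and scalar observations with Gaussian noise.

(ii) For a warm-started algorithm, we prove that one iteration per round attains the bound of the exact solver, up to a constant factor and an additive logarithmic term.

(iii) For a tempered algorithm, which keeps the restarts, we prove a comparable bound with polylogarithmically many iterations.

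Section 2 states the problem and Section 3 recalls STS. Section 4 introduces the two modifications. Section 5 gives the regret bounds, Section 6 constructs the hard instance, and Section 7 concludes.

## 2. Problem formulation

We maximize a random function $f:\mathcal X\to\mathbb R$ with a known prior and finite second moments. Here $|\mathcal X|\le N$ and $N\ge3$. Evaluating $x$ returns

$$y=f(x)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\eta^2).\tag{1}$$

As in the general model of [4], an evaluation may also return an auxiliary message. Its law depends only on $x$ and on hidden variables drawn once at the start.

In each of $T$ rounds, $M$ workers evaluate points $x_{t,1},\dots,x_{t,M}$. Let $D_t$ be the data available before round $t$. We write $\mathbb E_t$ and $\mathbb I_t$ for expectation and mutual information under the posterior given $D_t$. Logarithms are natural. With $x_*$ a maximizer of $f$, the Bayesian regret is

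$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\big(f(x_*)-f(x_{t,i})\big).$$

As in the analyses of [1, 4], posterior expectations are computed exactly.

## 3. Satisficing Thompson sampling revisited

*3.1 Targets and information ratios*

A *target* is a conditional distribution $p(x|f)$ on $\mathcal X$. It generates a point $\tilde x$ from $f$ using independent randomness. Its marginal in round $t$ is $q=\mathbb E_t[p(\cdot|f)]$, and its loss is

$$\mathcal L_t(p)=\mathbb I_t(\tilde x;f)+\beta\,\mathbb E_t[d(\tilde x,f)],\qquad d(x,f)=(f(x_*)-f(x))^2.$$

STS chooses a target $p^{(t)}$ and draws the $M$ points independently from its marginal. Let $O_t$ consist of these points and their observations. Define

$$G_t=\mathbb E_t[f(\tilde x)-f(x_{t,1})],\qquad J_t=\mathbb I_t(\tilde x;O_t).$$

We use two forms of the information ratio.

- A problem has *uniform ratio* $\Gamma$ if $G_t^2\le\Gamma J_t$ for every target, after every possible history. This is the assumption in [4].
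- An algorithm has *average ratio* $\Gamma$ on a problem if $(\mathbb E G_t)^2\le\Gamma\,\mathbb E J_t$ for every $t\le T$, as in [3].

The second condition follows from the first, and also from the condition on $\Gamma_{syn}$ in [1].

Put $L=\inf_p\mathcal L_1(p)$. The choice $\tilde x=x_*$ shows that $L\le\log N$. If every target minimizes the loss exactly and $\beta\ge T/\Gamma$, the arguments of [1, 4] give

$$\mathrm{Reg}(T)\le2M\sqrt{\Gamma TL}.\tag{2}$$

For $\beta=T/\Gamma$ and any target with $\mathbb E[d(\tilde x,f)]=\epsilon^2$, the right side is at most $2M\sqrt{\Gamma T\,\mathbb I(\tilde x;f)}+2MT\epsilon$. This is the form stated in those papers.

*3.2 The truncated Blahut-Arimoto algorithm*

Algorithm 1 of [1] starts every round from $p_0(\cdot|f)=U$, the uniform distribution on $\mathcal X$. It computes

$$q_k=\mathbb E_t[p_k(\cdot|f)],\qquad p_{k+1}(x|f)\propto q_k(x)e^{-\beta d(x,f)},\tag{3}$$

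and uses $p^{(t)}=p_K$. We call this *cold STS with $K$ iterations*.

## 4. Satisficing Thompson sampling with few iterations

*4.1 Warm start*

*Warm STS* omits the reset. It obtains $p^{(t)}$ by applying one step of (3), under the current posterior, to $p^{(t-1)}$, where $p^{(0)}=U$. Each target produced by (3) is determined by the vector $q_k$, so only $|\mathcal X|$ numbers are carried between rounds.

*4.2 Tempering*

*Tempered STS* keeps the reset and replaces $q_k(x)$ in the update by $q_k(x)^{1-\lambda}$, where $0<\lambda\le1/2$. For a target $p$ with marginal $q$, the associated loss is

$$\mathcal L_t^\lambda(p)=\mathcal L_t(p)+\lambda\,\mathrm{KL}(q\|U).$$

Algorithm 1 contains all three versions.

---

**Algorithm 1** Cold, warm and tempered STS

**Input:** $\beta$, $K$, $\lambda$, $M$ (cold: $\lambda=0$; warm: $\lambda=0$, $K=1$)

1. Set $p^{(0)}=U$. For $t=1,\dots,T$, perform steps 2–5.
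2. Set $p_0=p^{(t-1)}$ in the warm version, and $p_0=U$ otherwise.
3. For $k=0,\dots,K-1$, set $q_k=\mathbb E_t[p_k(\cdot|f)]$ and $p_{k+1}(x|f)\propto q_k(x)^{1-\lambda}e^{-\beta d(x,f)}$.
4. Set $p^{(t)}=p_K$ and draw $M$ independent points from its marginal.
5. Evaluate the points and update the posterior.

---

## 5. Theoretical analysis

All proofs are in the appendix. We begin with two tools, valid for $0\le\lambda\le1/2$. For $\lambda=0$, the first is Lemma 1 of [1, 4], and the second is the classical inequality behind the convergence of BA [9]. The contraction for $\lambda>0$ is an instance of relative strong convexity [12].

**Lemma 1.** Let $p$ be a target determined by $D_t$, generating $\tilde x$. Then

$$\mathbb E_t[\mathcal L^\lambda_{t+1}(p)]=\mathcal L_t^\lambda(p)-(1-\lambda)\,\mathbb I_t(\tilde x;O_t).$$

Write $\mathbb D_t(p\|p')=\mathbb E_t[\mathrm{KL}(p(\cdot|f)\|p'(\cdot|f))]$.

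**Lemma 2.** For every target $\bar p$, the iterates in step 3 satisfy

$$\mathcal L_t^\lambda(p_{k+1})+\mathbb D_t(\bar p\|p_{k+1})\le\mathcal L_t^\lambda(\bar p)+(1-\lambda)\,\mathbb D_t(\bar p\|p_k).\tag{4}$$

Their losses are nonincreasing. If $p_0=U$, then

$$\mathcal L_t^\lambda(p_K)-\inf_p\mathcal L_t^\lambda(p)\le e_{K,\lambda}:=\frac{\log N}{\sum_{k=1}^K(1-\lambda)^{-k}}.\tag{5}$$

*5.1 Regret analysis of cold STS*

**Theorem 1.** (Upper bound) If cold STS has average ratio $\Gamma$ and $\beta\ge T/\Gamma$, then

$$\mathrm{Reg}(T)\le2M\sqrt{\Gamma TL}+2MT\sqrt{\frac{\Gamma\log N}{K}}.$$

If $K=1$, then also $\mathrm{Reg}(T)\le2M\sqrt{\Gamma T\log N}$.

The linear term comes from charging the full optimization error in every round. It is absent for $K=1$, and further iterations only reduce the loss, so one might expect it to be an artifact of the proof. Our main result shows that it is attained as soon as $K=2$. We work in the regime

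$$\Gamma\ge1,\qquad N\ge(10MT)^{21},\qquad T\ge200\,\Gamma\log N,\qquad\beta\ge T/\Gamma.\tag{6}$$

The constants have not been optimized.

**Theorem 2.** (Lower bound under a uniform ratio) Assume (6), $M=1$ and $2\le K\le T/200$. There is a problem with at most $N$ points, values in $[0,1]$ and uniform ratio $\Gamma$, on which cold STS has

$$\mathrm{Reg}(T)\ge\frac{MT}{20}\min\left\{1,\sqrt{\frac{\Gamma\log N}{K}}\right\}.\tag{7}$$

The same holds for any stopping rule that performs between $2$ and $K$ iterations in each round.

Condition (6) forces $\log N>200$. For $K=100$, the regret in Theorem 2 is therefore at least $T/20$.

**Corollary 1.** (Worst-case regret) Assume (6) and $M=1$. Over problems with at most $N$ points, values in $[0,1]$ and uniform ratio $\Gamma$, the worst-case regret of cold STS is, up to absolute constant factors,

$$\begin{cases}\sqrt{\Gamma T\log N},&K=1,\\ \min\{T,\;T\sqrt{\Gamma\log N/K}\},&2\le K\le T,\\ \sqrt{\Gamma T\log N},&K\ge T.\end{cases}$$

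The instance in Theorem 2 uses auxiliary messages. Under the hypothesis of Theorem 1, they can be removed.

**Theorem 3.** (Lower bound for parallel scalar observations) Assume (6) and $2\le K\le T/200$, with any $M\ge1$. There is a problem with at most $N$ points, values in $[0,1]$, and only the observations (1) for some $\eta>0$, on which cold STS has average ratio $\Gamma$ and satisfies (7).

The failure requires a continuing supply of new things to learn. The next bound rules it out for Gaussian priors with small information gain. Let $\gamma_T$ be the largest mutual information between $f$ and the observations (1) at $T$ fixed points.

**Proposition 1.** Let $M=1$, let $f$ be Gaussian with variances at most one, and suppose that only (1) is observed, with $\eta>0$. For all $\beta>0$ and $K\ge1$, cold STS satisfies

$$\mathrm{Reg}(T)\le\left(\sqrt{\frac{4T\gamma_T}{\log(1+\eta^{-2})}}+\frac T{\sqrt\beta}\right)\sqrt{L+\frac{\log N}K}.$$

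*5.2 Regret analysis of warm and tempered STS*

**Theorem 4.** (One warm iteration) If warm STS has average ratio $\Gamma$ and $\beta\ge T/\Gamma$, then

$$\mathrm{Reg}(T)\le3M\sqrt{\Gamma TL}+3M\sqrt{\Gamma(1+\log T)\log N}.$$

The leading term contains the optimal loss $L$, although the algorithm starts from the uniform target and never solves a rate-distortion problem to completion.

**Theorem 5.** (Tempered iterations) Let $\lambda=1/(2\log N)$ and $K\ge2\log N\,\log(2T\log N)$. If tempered STS has average ratio $\Gamma$ and $\beta\ge T/\Gamma$, then

$$\mathrm{Reg}(T)\le3M\sqrt{\Gamma T(L+1)}.$$

Because its ratio is uniform, the instance of Theorem 2 is covered by all of these guarantees. On that single problem, exact STS, warm STS, tempered STS and cold STS with one iteration all have regret $O(\sqrt{\Gamma T\log N})$, while every iteration count from $2$ to $K$ suffers (7).

Theorems 1, 4 and 5 also cover the asynchronous setting of [1]. There a round is one dispatch and $O_t$ is the next completed evaluation. The proofs apply unchanged, with $M$ replaced by $1$ and $\Gamma$ by $\Gamma_{asy}$.

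## 6. A hard instance

The instance has $T$ stages, each hiding a point that is usually optimal, and a large set of decoys. The first BA iteration sends almost all mass to the decoys. A stage keeps appreciable mass only if a rare state, in which its hidden point is the only optimum, is still possible. The second iteration discards the decoys and selects the easiest stage that kept its mass.

Evaluating that stage narrows the search within it, but also rules out its rare state. In the next round the stage is a better target than before, yet it starts so far behind that $K$ iterations cannot recover it.

*6.1 Construction*

Assume (6) and $2\le K\le T/200$. Let $Q=(10MT)^2$, and let $\delta$ be the largest multiple of $1/Q$ not exceeding $\min\{1/4,\log N/(6K)\}$. Since $\log N\ge48$ and $T\ge9600$,

$$\delta\ge\min\left\{\frac18,\frac{\log N}{12K}\right\}\ge\frac{800}T,\qquad\delta Q\ge M.\tag{8}$$

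Set

$$m=\lceil Q^2e^{3\delta K}\rceil,\qquad r=\min\left\{\frac12,\frac{\sqrt{\Gamma\delta}}4\right\},\qquad\rho=\frac1{10T},\qquad\nu=e^{-\beta r^2}.$$

**Points.** Stage $t\in\{1,\dots,T\}$ consists of the $Q^2$ points $(t,\kappa,i)$ with $\kappa,i\in\mathbb Z_Q$. There are also $Q^3$ decoy groups, each of $m$ points. By (6) and (8),

$$|\mathcal X|\le3Q^5\sqrt N\le N,\qquad\beta r^2\ge\log N,\qquad\nu\le\frac1{|\mathcal X|}\le\frac1{mQ^3}.\tag{9}$$

**Prior.** All draws below are independent.

- Draw $\mu_{st}$ uniformly from $\mathbb Z_Q$ for $1\le s<t\le T$, and put $\kappa_t=\sum_{s<t}\mu_{st}$. The *block* of stage $t$ is $B_t=\{(t,\kappa_t,i):i\in\mathbb Z_Q\}$.
- Draw $i_t$ uniformly from $\mathbb Z_Q$, and put $a_t=(t,\kappa_t,i_t)$.
- Draw a decoy group $C$ uniformly.
- Draw $\omega\in\{0,\dots,T\}$, with $\mathbb P(\omega=t)=1/Q$ for each $t\ge1$.

If $\omega=0$, the *good* points are $a_1,\dots,a_T$ and the points of $C$. If $\omega=t\ge1$, only $a_t$ is good. Let $f=1$ at good points and $f=1-r$ elsewhere. The state $\theta=(\omega,a_1,\dots,a_T,C)$ determines $f$.

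**Messages.** Identify states with distinct elements of a large finite field, and points with distinct nonzero elements. Draw independent uniform field elements $\xi_1,\dots,\xi_T$. Evaluating $x\in B_t$ returns:

- the numbers $\mu_{tt'}$ for $t'>t$;
- a fresh, uniformly random *list* of $\delta Q$ distinct points of $B_t\setminus\{a_t\}$;
- the field element $\theta+\xi_tx$.

The last item is a secret share in the sense of Shamir [13]. One share per block reveals nothing, while shares at two distinct points of a block determine $\theta$.

Every evaluation also shows a fresh coin with heads probability $\rho$. It *discloses* $\theta$ if the coin shows heads, if $x$ lies in no block, if $x$ is one of the $a_t$, or if $x\in B_t$ and $\omega=t$. Without disclosure, $x$ is bad. The message therefore determines $f(x)$, and (1) adds no information.

*6.2 Properties of the instance*

Call a history *open* if there has been no disclosure and no block has been evaluated at two distinct points. After any other history, $\theta$ is known. At an open history, let $t$ be the first unvisited stage, if there is one. The likelihood factorizes, so the components of $\theta$ are independent under the posterior, with the following laws.

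- The group $C$ is uniform, and $\omega$ has its prior conditioned on not being a visited stage.
- For a visited stage $s$, the point $a_s$ is uniform on the *candidates*, the points of $B_s$ that were neither evaluated nor listed.
- The block $B_t$ is known, and $a_t$ is uniform on it.
- For an unvisited stage $t'>t$, the point $a_{t'}$ is uniform on all $Q^2$ points of that stage, because $\mu_{tt'}$ is unseen.

**Lemma 3.** For $M=1$, the instance has uniform ratio $16r^2/\delta\le\Gamma$. This holds even for targets that depend on all the hidden variables.

Call $D_t$ *regular* if there has been no disclosure and, for each $s<t$, round $s$ evaluated only points of $B_s$.

**Lemma 4.** For $M=1$, at a regular history $D_t$ and for every $2\le k\le K$, the point generated by the cold iterate $p_k$ equals $a_t$ with posterior probability at least $1-10T/Q$.

## 7. Conclusions

In this article, we determined how truncating the Blahut-Arimoto algorithm affects satisficing Thompson sampling. With restarts, worst-case regret is not monotone in the number of iterations: one iteration gives a square-root bound, two can give linear regret, and order $T$ are needed to restore the bound. A warm start recovers the rate-distortion guarantee with one iteration per round, and tempering does so with polylogarithmically many.

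The hard priors are deliberately constructed, non-Gaussian and dependent on $T$. They establish the limits of the general guarantee and do not indicate a failure in the experiments of [1]. We have also kept posterior expectations exact, so the effect of Monte Carlo error on the two modifications is not covered.

## Appendix. Proofs of regret bounds

*A.1. Proofs of the upper bounds*

**Proof of Lemma 1.** Given $D_t$ and $f$, the point $\tilde x$ is independent of $O_t$. The chain rule gives

$$\mathbb E_t[\mathbb I_{t+1}(\tilde x;f)]=\mathbb I_t(\tilde x;f)-\mathbb I_t(\tilde x;O_t).$$

The expected distortion is unchanged on average. Finally, $\mathrm{KL}(q\|U)$ is $\log|\mathcal X|$ minus the posterior entropy of $\tilde x$, so it increases on average by $\mathbb I_t(\tilde x;O_t)$. ∎

**Proof of Lemma 2.** For a target $p$ with marginal $q$, define

$$\Phi(p)=(1-\lambda)\mathbb D_t(p\|q_k)+\lambda\mathbb D_t(p\|U)+\beta\mathbb E_t[d(\tilde x,f)]=\mathcal L^\lambda_t(p)+(1-\lambda)\mathrm{KL}(q\|q_k).$$

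The formula for $p_{k+1}$ gives $\Phi(p)=\Phi(p_{k+1})+\mathbb D_t(p\|p_{k+1})$. Take $p=\bar p$, with marginal $\bar q$. Then (4) follows from $\mathcal L_t^\lambda(p_{k+1})\le\Phi(p_{k+1})$ and the data-processing inequality $\mathrm{KL}(\bar q\|q_k)\le\mathbb D_t(\bar p\|p_k)$.

The choice $\bar p=p_k$ proves monotonicity. To obtain (5), multiply (4) by $(1-\lambda)^{-k-1}$, sum over $k<K$, and use monotonicity and $\mathbb D_t(\bar p\|U)\le\log N$. ∎

For the next proofs, put $\ell_t=\mathbb E[\mathcal L_t(p^{(t)})]$ and $j_t=\mathbb E J_t$. Splitting the regret of each evaluation at $f(\tilde x)$ and applying Jensen's inequality gives

$$\frac{\mathrm{Reg}(T)}M\le\sum_{t=1}^T\left(\sqrt{\ell_t/\beta}+\mathbb E G_t\right)\le\sqrt{\Gamma\sum_{t=1}^T\ell_t}+\sqrt\Gamma\sum_{t=1}^T\sqrt{j_t}.\tag{10}$$

The second inequality uses $\beta\ge T/\Gamma$ and the average ratio.

**Proof of Theorems 1 and 5.** Write $L_t^\lambda=\inf_p\mathcal L_t^\lambda(p)$ and $e=e_{K,\lambda}$. Lemma 1, applied to fixed targets, gives $\mathbb E L_t^\lambda\le L_1^\lambda\le L+\lambda\log N$. By (5), $\ell_t\le L+\lambda\log N+e$.

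Lemma 1 applied to $p^{(t)}$ gives

$$\mathbb E_t L_{t+1}^\lambda\le L_t^\lambda+e-(1-\lambda)J_t.$$

Hence $(1-\lambda)\sum_tj_t\le L+\lambda\log N+Te$. By (10) and Cauchy-Schwarz,

$$\mathrm{Reg}(T)\le\left(1+\frac1{\sqrt{1-\lambda}}\right)M\sqrt{\Gamma T(L+\lambda\log N+Te)}.$$

For $\lambda=0$ we have $e=\log N/K$, which proves the first claim of Theorem 1. For the parameters of Theorem 5, $\lambda\log N=1/2$ and $Te\le T(1-\lambda)^K\log N\le1/2$, which proves that theorem.

For cold STS with $K=1$, the target $p_1(x|f)\propto\exp(-\beta d(x,f))$ is the same in every round. Its initial loss is at most $\Phi(p_1)$. This is at most $\log N$, the bound obtained by evaluating $\Phi$ at the target $x_*$. Lemma 1 now gives $\ell_t\le\log N$ and $\sum_tj_t\le\log N$. Apply (10). ∎

**Proof of Theorem 4.** Fix a target $\bar p$ and put

$$\Psi_t=\mathbb E\big[\mathrm{KL}(\bar p(\cdot|f)\,\|\,p^{(t)}(\cdot|f))\big].$$

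Then $\Psi_0\le\log N$, and the tower property gives $\mathbb E[\mathbb D_t(\bar p\|p^{(t-1)})]=\Psi_{t-1}$. Taking expectations in (4) and using Lemma 1,

$$\ell_t+\Psi_t\le\mathcal L_1(\bar p)+\Psi_{t-1}.$$

Sum over $t\le s$ and take the infimum over $\bar p$. For every $s$, this yields

$$\sum_{t=1}^s\ell_t\le sL+\log N.\tag{11}$$

Monotonicity in Lemma 2, together with Lemma 1, gives $\ell_{t+1}\le\ell_t-j_t$. Thus $\sum_{t'=t}^Tj_{t'}\le\ell_t$. Summing this over $t\le s$, for $s\le T$, gives

$$\sum_{t=1}^T\min\{t,s\}\,j_t\le sL+\log N.$$

Let $\Lambda=1+\log T$ and $s=\lceil T/\Lambda\rceil\le2T/\Lambda$. Since $\sum_{t\le T}1/\min\{t,s\}\le\log s+T/s\le2\Lambda$, Cauchy-Schwarz implies

$$\sum_{t=1}^T\sqrt{j_t}\le\sqrt{4TL+2\Lambda\log N}.$$

Insert this and (11), with $s=T$, into (10). ∎

**Proof of Proposition 1.** We use the selection-bias argument of [15]. Let $\sigma_t^2(x)$ be the posterior variance. Let $k_x$ be the KL divergence of the posterior law of $f$ given $\tilde x=x$ from the posterior law of $f$. The variational formula for KL and the Gaussian moment generating function give

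$$\mathbb E_t[f(x)\mid\tilde x=x]-\mathbb E_t[f(x)]\le\sigma_t(x)\sqrt{2k_x}.$$

Averaging over $x$ yields $G_t\le\sqrt{2\,\mathbb I_t(\tilde x;f)\,\mathbb E_t[\sigma_t^2(x_{t,1})]}$. As shown above, $\mathbb E[\mathbb I_t(\tilde x;f)]\le\ell_t\le L+\log N/K$. By [14, Lemmas 5.3 and 5.4], every sequence of evaluations satisfies $\sum_t\sigma_t^2(x_{t,1})\le2\gamma_T/\log(1+\eta^{-2})$. Apply Cauchy-Schwarz and the first inequality of (10). ∎

*A.2. Proofs of the lower bounds*

We use Pinsker's inequality and the following standard bound for the binary KL divergence:

$$\mathrm{kl}(a\|b)\ge\frac{(a-b)^2}{2\max\{a,b\}}.\tag{12}$$

**Proof of Lemma 3.** If $\theta$ is known, then $G=0$ for every target. So fix an open history and a target with marginal $q$. All probabilities are conditional on this history. Let $O_y$ be the observation at a point $y$, and put

$$g(x)=\mathbb P(x\text{ good}\mid\tilde x=x)-\mathbb P(x\text{ good}),\qquad g(S)=\sum_{x\in S}q(x)g(x).$$

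Then $G=r\,g(\mathcal X)$, and

$$J=\sum_{x,y}q(x)q(y)\,\mathrm{KL}\big(\mathbb P(O_y\in\cdot\mid\tilde x=x)\,\|\,\mathbb P(O_y\in\cdot)\big).\tag{13}$$

The coin ensures $J\ge\rho\,\mathbb I(\tilde x;\theta)$. Consider any event concerning $(\tilde x,\theta)$. Let $P_1$ be its probability, and let $P_0$ be its probability when $\tilde x$ is replaced by an independent copy. Data processing and (12) show that

$$P_0,P_1\le\rho\quad\Longrightarrow\quad(P_1-P_0)^2\le2J.\tag{14}$$

Evaluated points are known to be bad and have $g(x)=0$. Divide the other points into three sets. Let $B$ be the block $B_t$ of the first unvisited stage, let $F$ contain all points of later unvisited stages, and let $A$ contain the rest. Sets of zero $q$-mass contribute nothing.

*The set $A$.* Evaluating $y\in A$ determines $\theta$, by disclosure or by a second share. Pinsker's inequality in (13) gives

$$J\ge2q(A)\sum_{x\in A}q(x)g(x)^2\ge2g(A)^2.$$

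*The set $F$.* Here $g(F)=P_1-P_0$ for the event that $\tilde x$ is a good point of $F$, and $P_0\le1/Q\le\rho/4$. If $P_1\le\rho$, then (14) gives $g(F)^2\le2J$.

Suppose $P_1>\rho$. Evaluating $y\in F$ discloses $\theta$ except with probability at most $1/Q$. Let $E_x$ be the event that $O_y$ discloses a state in which $x$ is good. Then

$$\sum_{x\in F}q(x)\big(\mathbb P(E_x\mid\tilde x=x)-\mathbb P(E_x)\big)\ge P_1-\frac1Q-P_0\ge\frac{P_1}2.$$

By Pinsker and Cauchy-Schwarz, the terms of (13) with this $y$ sum to at least $q(y)P_1^2/(2q(F))$. Summing over $y\in F$ again gives $g(F)^2\le P_1^2\le2J$.

*The set $B$.* A point $x\in B$ is good exactly when $x=a_t$ and $\omega\in\{0,t\}$. Thus $g(B)=g'-g''$, where

$$g'=\sum_{x\in B}q(x)\big(\mathbb P(a_t=x\mid\tilde x=x)-1/Q\big),$$

and $g''=P_1-P_0$ for the event $\{\tilde x=a_t,\ \omega\notin\{0,t\}\}$. Since $\mathbb P(\omega\ne0)\le T/Q\le\rho$, (14) gives $(g'')^2\le2J$.

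For $x,y\in B$, the list returned at $y$ contains $x$ with probability $0$ if $x=a_t$, and with probability $\delta Q/(Q-1)\ge\delta$ otherwise. The list is fresh, so this remains true after conditioning on $\tilde x$. Applying (12) to this event in (13),

$$J\ge\frac\delta2\,q(B)\sum_{x\in B}q(x)\big(\mathbb P(a_t=x\mid\tilde x=x)-1/Q\big)^2\ge\frac\delta2(g')^2.$$

Adding the four contributions and using $\delta\le1/4$,

$$|G|\le r\left(\sqrt{1/2}+2\sqrt2+\sqrt{2/\delta}\right)\sqrt J\le4r\sqrt{J/\delta}.\qquad∎$$

**Proof of Lemma 4.** At a regular history, the visited stages are $1,\dots,t-1$. Each value $\omega\ge t$ has the same posterior probability $\pi\in[1/Q,2/Q]$, and $\omega=0$ has probability $\pi_0\ge1-T/Q$. By (8), the number $n_s$ of candidates in a visited stage satisfies

$$n_s\ge Q-\delta Q-M\ge(1-2\delta)Q,\qquad Q/n_s\le\min\{2,e^{3\delta}\}.$$

Let

$$W_k=\sum_xq_k(x)e^{-\beta d(x,f)}=\nu+(1-\nu)\,q_k(\text{good points}).$$

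By symmetry of the posterior, the following masses under $q_k$ are well defined: $u_k$ for a point of $B_t$, $v_k$ for a point of a later stage, $z_{s,k}$ for a candidate in stage $s<t$, and $h_k$ for a whole decoy group. In particular, $W_k$ depends on the state only through $\omega$. Write $W_k(0)$ for its value when $\omega=0$, and set

$$b_k=\nu\,\mathbb E_t[1/W_k],\qquad c_k=\frac{(1-\nu)\pi_0}{W_k(0)},\qquad\phi(u)=\frac{\pi(1-\nu)u}{\nu+(1-\nu)u}.$$

The update (3) becomes

$$\begin{aligned}u_{k+1}&=b_ku_k+\frac{c_ku_k+\phi(u_k)}Q,&\qquad z_{s,k+1}&=\Big(b_k+\frac{c_k}{n_s}\Big)z_{s,k},\\ v_{k+1}&=b_kv_k+\frac{c_kv_k+\phi(v_k)}{Q^2},&h_{k+1}&=\Big(b_k+\frac{c_k}{Q^3}\Big)h_k.\end{aligned}\tag{15}$$

The function $\phi$ is increasing, and $\phi(u)\ge\pi/3$ for $u\ge\nu$. By (9), $u_0\ge\nu$ and $\nu\le Q^{-5}$. Induction therefore gives

$$u_k\ge\frac1{3Q^2},\qquad\nu\le\frac{u_k}Q\qquad(k\ge1).$$

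Initially $u_0=v_0=z_{s,0}=1/|\mathcal X|$ and $h_0=m/|\mathcal X|$. Also $b_0\le\nu|\mathcal X|$ and $c_0\le|\mathcal X|/m$. Using (9), the first iteration gives

$$v_1\le\nu+\frac{u_1}Q\le\frac{2u_1}Q,\qquad z_{s,1}\le\frac3{mQ}\le\frac{9Q}m\,u_1,\qquad h_1\le\frac2{Q^3}\le\frac{6u_1}Q.$$

By (15), later iterations preserve $v_k\le2u_k/Q$, do not increase $h_k/u_k$, and multiply $z_{s,k}/u_k$ by at most $e^{3\delta}$. The choice of $m$ then gives $z_{s,k}\le9u_k/Q$ for $1\le k\le K$. Consequently,

$$W_k(0)\le\nu+u_k+(T-t)v_k+\sum_{s<t}z_{s,k}+h_k\le\Big(1+\frac{9T}Q\Big)u_k.$$

When $\omega=0$ and $1\le k<K$, we obtain $p_{k+1}(a_t|f)=u_k/W_k(0)\ge1-9T/Q$. Multiplying by $\pi_0$ proves the claim. ∎

**Proof of Theorem 2.** Lemma 3 gives the uniform ratio. At a regular history, Lemma 4 shows that the next point falls outside $B_t$ with probability at most $10T/Q$. That point is conditionally independent of $\theta$, so it equals $a_t$ with probability at most $1/Q$. Moreover, $\omega=t$ has probability at most $2/Q$, and the coin shows heads with probability $\rho$.

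The history therefore stays regular through all $T$ rounds with probability at least $1-13T^2/Q-T\rho\ge3/4$. On this event every evaluation has regret $r$. By (8) and $\Gamma\ge1$,

$$\frac34r\ge\frac34\min\left\{\frac1{\sqrt{128}},\sqrt{\frac{\Gamma\log N}{192K}}\right\}\ge\frac1{20}\min\left\{1,\sqrt{\frac{\Gamma\log N}K}\right\}.\tag{16}$$

This proves (7). Lemma 4 covers every iterate from $2$ to $K$, so the argument also applies to stopping rules. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, $L\le\log N$ and $\mathrm{Reg}(T)\le T$. In view of Theorem 2, it remains to show that every algorithm has worst-case regret $\Omega(\sqrt{\Gamma T\log N})$.

Let $\delta_0=\log N/(4T)$ and $r_0=\sqrt{\Gamma\delta_0/2}\le1$. Take $N$ points. One uniformly chosen point has value $1$, and the others have value $1-r_0$. Each evaluation returns the exact value and a fresh list that contains each bad point independently with probability $\delta_0$. Applying (12) in (13) to the event that $x$ is listed gives $J\ge\delta_0(G/r_0)^2/2$. The uniform ratio is thus at most $\Gamma$.

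Consider a reference run in which all reported values are $1-r_0$ and every point is listed independently with probability $\delta_0$. For any location of the optimum, the true law of the $T$ lists has density at most $(1-\delta_0)^{-T}\le\sqrt N$ relative to the reference law. Given the same lists and internal randomness, the two runs agree until the optimum is evaluated. The reference run evaluates at most $T$ of the $N$ points, so the true run finds the optimum with probability at most $T/\sqrt N\le1/2$. Its regret is at least $r_0T/2=\sqrt{\Gamma T\log N/32}$. ∎

**Proof of Theorem 3.** Modify the instance of Section 6 by deleting the coins and shares, and by drawing one list per block in advance. The message at each point is now a function of finitely many hidden variables.

At regular histories, the posterior has the form used in the proof of Lemma 4, with $n_s\ge Q-\delta Q-M$. That proof therefore applies for every $M$. As in Theorem 2, the whole run is regular with probability at least $1-13MT^2/Q\ge0.87$.

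Fix a round $t$. Consider the event that $D_t$ is regular, that $x_{t,1}$ returns the list of $B_t$, and that $\tilde x$ is on this list. Let $P_1$ be its probability. Let $P_0$ be its probability when $\tilde x$ is replaced by a copy that is independent given $D_t$. The list excludes $a_t$, and the marginal of $\tilde x$ is constant on $B_t$. Lemma 4 and (8) give

$$P_1\le\frac{10T}Q\le\frac\delta{1000},\qquad P_0\ge0.87\Big(1-\frac{10T}Q\Big)^2\delta\ge0.86\,\delta.$$

We now encode the messages in the values. Number the possible messages by distinct positive integers, and let $n(x)$ be the number of the message at $x$. Use the objective $f_\zeta(x)=f(x)-\zeta n(x)$, with noise level $\eta=\zeta^2$ and no auxiliary messages. For small $\zeta>0$, the values lie in $[0,1]$, determine the messages, and are at least $\zeta$ apart when distinct.

As $\zeta\to0$, all $MT$ noise terms have absolute value at most $\zeta/4$ with probability tending to one. On that event, rounding recovers every message. Hidden configurations consistent with the messages have equal likelihood, and every other configuration has relative likelihood at most $\exp(-1/(4\zeta^2))$. Thus the posterior converges to the posterior given the messages, and the distortions converge to those of $f$.

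A fixed number of BA iterations is continuous in the posterior and the distortions. By induction over rounds, the joint law of the hidden variables, evaluated points, decoded messages, target points and their independent copies converges to its law in the message model.

Choose $\zeta$ so small that the regret is at least $\tfrac34MTr$, and that in every round the decoded event has $P_1\le\delta/100$ and $P_0\ge0.8\,\delta$. Then (16) gives (7). Data processing and (12) give

$$\mathbb E J_t\ge\mathrm{kl}(P_1\|P_0)\ge\delta/4.$$

Finally, $|G_t|\le2r$ for small $\zeta$, so the average ratio is at most $16r^2/\delta\le\Gamma$. ∎
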